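# Finite Horizon Q-learning: The Prophet Region and the Stationary Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant step-size, finite horizon Q-learning settles into a stationary law. At step-size one, its mean is the cost of a prophet who knows all transitions in advance. As the step-size vanishes, the mean tends to the optimal cost. We determine what can happen in between. For every horizon $N$ and any two step-sizes, the closure of the set of possible pairs of stationary means is exactly the region between the diagonal and the Neyman–Pearson curve of two negative binomial laws. We then bound the stationary variance by the slope of the mean. For total costs in $[0,1]$, the largest variance at step-size $\alpha$, over all MDPs and all couplings of the samples within an iteration, has order $\min\{1,\alpha\sqrt N\}$. Averaged over the step-sizes in $[\alpha,2\alpha]$, the variance is always at most $9\alpha$. None of these bounds depends on the number of states or actions.

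## 1 Introduction

A finite horizon Markov decision process (MDP) describes a controller who takes $N$ successive decisions, each before seeing its random outcome. Q-learning estimates the optimal cost from sampled transitions. It minimises over estimates that already contain those samples, and so gives the controller some foresight. The step-size decides how much.

We begin with what is known about this effect, mostly for discounted problems. In [2], Q-learning with a constant step-size $\alpha$ is shown to have a stationary law with an optimistic mean. For policy evaluation, that paper also studies how the covariance decreases with $\alpha$, and notes that $\alpha=1$ gives the return distribution. The sign of the error at finite times is studied in [3, 4]. As $\alpha\to0$ on a fixed MDP, the bias has a linear expansion in the setting of [5] and can have order $\sqrt\alpha$ when actions are tied [6]. The sharp analysis of [7] gives a squared error of order $\alpha H^3$, up to logarithms, at effective horizon $H$. In a separate literature, the set of possible pairs of values of an ordinary controller and a prophet is called a *prophet region*. Such regions are known exactly for optimal stopping [8], and the value of lookahead in MDPs is studied in [9].

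Our question comes from the finite horizon algorithm of Vivek VP and Bhatnagar [1]. Its step-size, as printed, equals $\lceil 10/(m+1)\rceil$, which is one for all $m\ge9$. This sequence is not square summable, and presumably $1/\lceil(m+1)/10\rceil$ was intended. The two readings solve different problems. The intended one finds the optimal cost, while the printed one estimates the cost of a prophet. Constant step-sizes connect these two values. *What is the prophet region between two step-sizes, and how much does the estimate fluctuate along the way?*

Suppose total costs lie in $[0,1]$. Let $Z_\alpha$ be the stationary estimate of the optimal cost, and let $f(\alpha)=EZ_\alpha$. Our contributions are the following.

- For $\alpha<\beta$, we show that the pairs $(f(\alpha),f(\beta))$ fill, up to closure, exactly the region between the diagonal and the polygonal curve with vertices
$$\big(P(\mathrm{Bin}(L,\alpha)<N),\ P(\mathrm{Bin}(L,\beta)<N)\big),\qquad L\ge N-1.$$
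This holds already with the independent samples of [1] (Theorem 1).
- We prove that $\operatorname{Var}Z_\alpha\le\alpha/4+2\alpha^2|f'(\alpha)|$ wherever $f$ is differentiable, and that the worst-case variance has order $\min\{1,\alpha\sqrt N\}$ (Theorem 3). The matching example uses common random numbers. For single-stage costs in $[0,1]$ the variance is thus $O(\alpha N^{5/2})$, and $O(\alpha N^2)$ on average over step-sizes. A squared-error bound of the kind in [7] gives only $\alpha N^3$ times logarithms.
- We show that with nonincreasing step-sizes, nonnegative costs and the zero initialisation of [1], the mean iterate is nondecreasing at every iteration (Corollary 1). When the horizon is unrestricted, monotonicity is the only constraint on the shape of $f$ (Corollary 3).

Section 2 sets up the model, and Section 3 expresses the stationary iterate as the value of a control problem. Sections 4 and 5 prove the two main results. Section 6 draws consequences for the choice of step-size, and Section 7 concludes.

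## 2 Preliminaries

We consider cost minimisation over stages $n=0,\ldots,N-1$. The state set and the action sets $A_n(i)$ are finite. The transition probabilities are $p_n(i,a,j)$, the single-stage costs are $g_n(i,a,j)$, and the terminal cost is $g_N(i)$. For any array $Q=(Q_n(i,a))_{n<N}$, write
$$V_n(i)=\min_{a\in A_n(i)}Q_n(i,a),\qquad V_N=g_N,$$
where $V$ carries the same superscripts and bars as $Q$. The optimal Q-values solve
$$Q_n^*(i,a)=\sum_jp_n(i,a,j)\big(g_n(i,a,j)+V^*_{n+1}(j)\big).$$
We fix an initial state $i_0$ and put $J^*=V_0^*(i_0)$.

A *table* is a random array $\eta=(\eta_n(i,a))$ with $\eta_n(i,a)\sim p_n(i,a,\cdot)$. A *model* consists of an MDP, an initial state and the joint law of a table. A model is *independent* if the entries of its table are independent, as in the analysis of [1]. General models also allow one sample to be shared by all stages. They allow common random numbers too, which are natural when the noise is exogenous, as in the smart grid of [1].

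A model is *normalised* if every possible trajectory from $i_0$ has total cost in $[0,1]$. This can always be arranged by shifting and rescaling the costs.

Draw $N$ independent tables, and use one for the transitions of each stage. The *prophet* sees them all and then chooses the cheapest sequence of actions. Its expected cost is denoted by $J^{\rm pr}$.

## 3 Finite Horizon Q-learning with a Constant Step-size

Define
$$F_\eta(Q)_n(i,a)=g_n(i,a,\eta_n(i,a))+V_{n+1}(\eta_n(i,a)),\qquad U_{\alpha,\eta}(Q)=(1-\alpha)Q+\alpha F_\eta(Q).$$
For $\alpha\in[0,1]$, every coordinate of $U_{\alpha,\eta}$ is a nondecreasing concave function of $Q$. Given i.i.d. tables $\eta^m$, step-sizes $\alpha_m$ and a deterministic $Q^0$, the algorithm of [1] is
$$Q^{m+1}=U_{\alpha_m,\eta^m}(Q^m).\tag{1}$$

Fix $\alpha\in(0,1]$ and let $w_k=w_k(\alpha)=\alpha(1-\alpha)^{k-1}$, with $0^0=1$. Extend the tables to all $m\in\mathbb Z$ and set
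$$\bar Q^m=\sum_{k\ge1}w_k\,F_{\eta^{m-k}}(\bar Q^{m-k}).\tag{2}$$
Stage $n$ on the left involves only stage $n+1$ on the right, so (2) is a definition by backward induction. It gives a bounded stationary solution of (1) with step-size $\alpha$. We write
$$Q^{[\alpha]}=\bar Q^0,\qquad Z_\alpha=\bar V_0^0(i_0),\qquad f(\alpha)=EZ_\alpha .$$

We next describe $Z_\alpha$ as an information relaxation, in the spirit of [10]. Fix the tables, and say that $\eta^{-k}$ is at *position* $k\ge1$. Each position is *kept* independently with probability $\alpha$. Let $\omega_k$ indicate that $k$ is kept, let $\tau_1<\tau_2<\cdots$ be the kept positions, and put $\tau_0=0$. The symbols $\mathsf P_\alpha,\mathsf E_\alpha$ refer to $\omega$ alone, while $E$ averages over the tables.

A *strategy* is a map $\sigma(n,i,k)\in A_n(i)$. It generates the trajectory
$$s_0=i_0,\qquad a_n=\sigma(n,s_n,\tau_n),\qquad s_{n+1}=\eta_n^{-\tau_{n+1}}(s_n,a_n).$$
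Its total cost $C_\sigma$ depends on $\omega$ only through $\tau_1,\ldots,\tau_N$. Thus the controller knows every table, but does not know which will be used next.

**Proposition 1.**

1. *If $\alpha_m=\alpha$ for all large $m$, then $Q^m-\bar Q^m\to0$ uniformly over the tables. If $\alpha=1$, the difference vanishes after $N$ such steps.*
2. *We have*
$$Z_\alpha=\min_\sigma\mathsf E_\alpha C_\sigma.\tag{3}$$
*The minimum is attained by the strategy $\sigma_\alpha(n,i,k)$ that picks the first minimiser of $\bar Q_n^{-k}(i,\cdot)$.*
3. *We have $f(1)=J^{\rm pr}$, and $Q^{[\alpha]}\to Q^*$ in $L^1$ as $\alpha\to0$.*

*Proof.* 1. Let $e_n^m=\max_{i,a}|Q_n^m(i,a)-\bar Q_n^m(i,a)|$ and $e_N^m=0$. Then $e_n^{m+1}\le(1-\alpha)e_n^m+\alpha e_{n+1}^m$ whenever $\alpha_m=\alpha$. Both claims follow by backward induction on $n$.

2. The gaps $\tau_{n+1}-\tau_n$ are independent with law $(w_k)$. Hence (2), taken at $m=-k$, is the dynamic programming equation for the controlled chain $(s_n,\tau_n)$.

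3. For $\alpha=1$ we have $\tau_n=n$, so (3) is the prophet's problem. For the limit, write
$$\bar Q_n^0(i,a)-Q_n^*(i,a)=\sum_kw_kY_k+\sum_kw_k\big(\bar V^{-k}_{n+1}-V^*_{n+1}\big)(\eta_n^{-k}(i,a)),$$
where $Y_k=F_{\eta^{-k}}(Q^*)_n(i,a)-Q_n^*(i,a)$. The $Y_k$ are i.i.d., bounded and centred, and $\sum_kw_k^2\le\alpha$. So the first sum tends to zero in $L^2$. By stationarity, the second has $L^1$ norm at most $E\|\bar V^0_{n+1}-V^*_{n+1}\|_\infty$. Backward induction completes the proof. ∎

## 4 Proof of the Prophet Region

We establish the two boundaries of the region, and then construct models that fill it.

The first boundary comes from a deterministic leave-one-out inequality. It extends to the recursion (1) the argument of [11, 12] that the mean value of a sample average approximation increases with the sample size.

**Proposition 2.** *Let $1\ge\alpha_0\ge\alpha_1\ge\cdots>0$, and suppose $F_\eta(Q^0)\ge Q^0$ for every table $\eta$. Let $Q^{m,j}$ be the result of $m$ iterations with step-sizes $\alpha_0,\ldots,\alpha_{m-1}$, run on the tables $\eta^0,\ldots,\eta^m$ with $\eta^j$ omitted. Then, with $1/\alpha_{-1}=0$,*
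$$Q^{m+1}\ \ge\ \sum_{j=0}^m\alpha_m\Big(\frac1{\alpha_j}-\frac1{\alpha_{j-1}}\Big)Q^{m,j}.\tag{4}$$

*Proof.* The coefficients in (4) are nonnegative and sum to one. For $m=0$ the claim is $Q^1\ge Q^0$, which holds by assumption. For $m\ge1$, put $\theta=\alpha_m/\alpha_{m-1}$. Then
$$Q^{m+1}=(1-\theta)Q^m+\theta\,U_{\alpha_{m-1},\eta^m}(Q^m).$$
Since $Q^m=Q^{m,m}$, the first term is the term $j=m$ of (4). In the second term, insert the induction hypothesis for $Q^m$ and use that $U_{\alpha_{m-1},\eta^m}$ is nondecreasing and concave. As $U_{\alpha_{m-1},\eta^m}(Q^{m-1,j})=Q^{m,j}$ for $j<m$, this gives the remaining terms. ∎

**Corollary 1.** *Let $\varphi$ be a real-valued, nondecreasing, concave function of the array $Q$. Under the assumptions of Proposition 2,*
$$E\varphi(Q^m)\le E\varphi(Q^{m+1})\le E\varphi(Q^{[\alpha_m]}).$$
*In every model, $E\varphi(Q^{[\beta]})\le E\varphi(Q^{[\alpha]})\le\varphi(Q^*)$ for $0<\alpha<\beta\le1$. In particular,*
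$$J^{\rm pr}\le f(\beta)\le f(\alpha)\le J^*.\tag{5}$$

*Proof.* Each $Q^{m,j}$ has the law of $Q^m$, so (4) gives the first inequality. For the second, freeze the step-size at $\alpha_m$ from time $m$ on. Then $E\varphi(Q^r)$ is nondecreasing in $r$, and it converges to $E\varphi(Q^{[\alpha_m]})$ by Proposition 1.

In any model, the array $Q_n^0\equiv-(N-n+1)\max|g|$ satisfies $F_\eta(Q^0)\ge Q^0$. Start there, use step-size $\beta$ for $m$ iterations, and use $\alpha$ afterwards. We get $E\varphi(Q^m)\le E\varphi(Q^{[\alpha]})$, and letting $m\to\infty$ compares the two stationary laws. Letting the smaller step-size tend to zero gives the bound by $\varphi(Q^*)$. For (5), take $\varphi(Q)=V_0(i_0)$. ∎

For the rest of this section, fix $0<\alpha<\beta\le1$. For $\gamma\in(0,1]$ and integers $L\ge0$, put
$$H_\gamma(L)=\mathsf P_\gamma(\tau_N>L)=P(\mathrm{Bin}(L,\gamma)<N).$$
Let $\Gamma$ be the continuous function on $[0,1]$ that linearly interpolates the points $(H_\alpha(L),H_\beta(L))$, $L\ge N-1$, with $\Gamma(0)=0$.

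Under $\mathsf P_\gamma$, a given value of $(\tau_1,\ldots,\tau_N)$ has probability $\gamma^N(1-\gamma)^{\tau_N-N}$. The likelihood ratio of $\mathsf P_\beta$ to $\mathsf P_\alpha$ for this vector is therefore $\lambda(\tau_N)$, where
$$\lambda(L)=\Big(\frac\beta\alpha\Big)^N\Big(\frac{1-\beta}{1-\alpha}\Big)^{L-N},\qquad L\ge N.$$
This is also the slope of $\Gamma$ on $[H_\alpha(L),H_\alpha(L-1)]$. Since $\lambda$ is nonincreasing, $\Gamma$ is convex, and
$$\Gamma(x)=\sup_{L\ge N}\big\{H_\beta(L)+\lambda(L)\,(x-H_\alpha(L))\big\}.\tag{6}$$

**Proposition 3.** *Every normalised model satisfies $f(\beta)\ge\Gamma(f(\alpha))$.*

*Proof.* We use the Neyman–Pearson argument. Fix the tables, and let $C\in[0,1]$ be the cost of $\sigma_\beta$. For $L\ge N$,
$$\big(C-\mathbf 1\{\tau_N>L\}\big)\big(\lambda(\tau_N)-\lambda(L)\big)\ge0,$$
because the two factors never have opposite signs. Applying $\mathsf E_\alpha$ and then (3), we obtain
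$$Z_\beta-H_\beta(L)\ \ge\ \lambda(L)\big(\mathsf E_\alpha C-H_\alpha(L)\big)\ \ge\ \lambda(L)\big(Z_\alpha-H_\alpha(L)\big).$$
Now average over the tables and use (6). ∎

Equality would require the cost to be a threshold function of $\tau_N$. The difficulty is that an MDP cannot observe positions. We therefore let the controller report each gap $\tau_{n+1}-\tau_n$ by choosing among many independent copies of one action. Short gaps are better for the controller, so we make short reports rare enough that truthful reporting is optimal. The exponents that achieve this have the form of the Vickrey payments in a position auction [13].

**Proposition 4.** *Let $\psi:\{0,1,\ldots\}\to[0,1]$ be nondecreasing, with $\psi(t)=1$ for $t\ge D$, where $D\ge1$. There are independent normalised models of horizon $N$, indexed by $K$, for which*
$$\lim_{K\to\infty}f(\alpha)=\mathsf E_\alpha\psi(\tau_N),\qquad\limsup_{K\to\infty}f(\beta)\le\mathsf E_\beta\psi(\tau_N).$$

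*Proof.* The states are $0,\ldots,D$, with $i_0=0$. The single-stage costs vanish and $g_N=\psi$. For $\gamma\in\{\alpha,\beta\}$ and $t\ge0$, let $u_n^\gamma(t)=\mathsf E_\gamma\psi(t+\tau_{N-n})$. This function is nondecreasing in $t$, equals one for $t\ge D$, and satisfies
$$u_n^\gamma(t)=\sum_{k\ge1}w_k(\gamma)\,u_{n+1}^\gamma(t+k).$$

*The actions.* Fix a stage $n$ and a state $t$. For $\ell\ge1$, define
$$v_\ell=u^\alpha_{n+1}(t+\ell),\qquad c_\ell=\sum_{r\ge\ell}w_r(\alpha)(v_{r+1}-v_r),\qquad b=\sum_{\ell\ge1}c_\ell .$$
Then $c_\ell\ge0$, and $c_\ell=0$ for $\ell\ge D$. When $\ell$ increases by one, $w_k(\alpha)v_\ell+c_\ell$ changes by $(w_k(\alpha)-w_\ell(\alpha))(v_{\ell+1}-v_\ell)$. This change is nonpositive for $\ell<k$ and nonnegative for $\ell\ge k$. Hence
$$w_k(\alpha)v_\ell+c_\ell\ \ge\ w_k(\alpha)v_k+c_k\qquad\text{for all }k,\ell\ge1.\tag{7}$$

Provide $\lceil Ke^{Kb}\rceil$ actions at $(n,t)$. Each draws a label $\ell\in\{1,\ldots,D\}$ with probability proportional to $e^{-Kc_\ell}$, and moves to state $\min\{t+\ell,D\}$. All labels are independent. Since $c_D=0$, the normalising constant lies in $[1,D]$.

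*The label sequences that occur.* Fix $T\ge D$. The *word* of an action is the sequence $(\ell_1,\ldots,\ell_T)$ of its labels at positions $1,\ldots,T$. Its *price* is $\sum_{k\le T}c_{\ell_k}$. A given word of price $c$ has probability between $D^{-T}e^{-Kc}$ and $e^{-Kc}$. The following two events therefore have probability tending to one as $K\to\infty$.

- No action has a word of price greater than $b$. This follows from a union bound over the actions and the finitely many words.
- Some action has the truthful word $\ell_k=\min\{k,D\}$. This word has price $b$, so it is absent with probability at most $\exp(-KD^{-T})$.

*The induction.* We show by backward induction on $n$ that, for all $t$ and in probability,
$$\bar V_n^0(t)\to u_n^\alpha(t)\ \text{ at step-size }\alpha,\qquad\big(\bar V_n^0(t)-u_n^\beta(t)\big)_+\to0\ \text{ at step-size }\beta.$$
Both statements are trivial for $n=N$. Assume them for $n+1$. By stationarity they hold simultaneously for the finitely many values $\bar V_{n+1}^{-k}(t')$ with $k\le T$ and $t'\le D$. The terms $o_P(1)$ below are therefore uniform over the actions.

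Work on the two events above. At either step-size $\gamma$, equation (2) shows that a truthful action $a$ satisfies
$$\bar Q_n^0(t,a)\le u_n^\gamma(t)+(1-\gamma)^T+o_P(1).$$
At step-size $\alpha$, sum (7) over $k\le T$ and use that all prices are at most $b$. Every action $a$ then satisfies
$$\bar Q_n^0(t,a)\ge\sum_{k\le T}w_k(\alpha)v_{\ell_k}-o_P(1)\ge\sum_{k\le T}w_k(\alpha)v_k-o_P(1)\ge u_n^\alpha(t)-(1-\alpha)^T-o_P(1).$$
The model does not depend on $T$, so $T$ may be taken arbitrarily large. This completes the induction. Bounded convergence at $n=t=0$ proves the proposition. ∎

We can now state the first main result.

**Theorem 1.** *Let $N\ge1$ and $0<\alpha<\beta\le1$. The closure of the set of pairs $(f(\alpha),f(\beta))$, over all normalised models of horizon $N$, is*
$$\{(x,y)\in[0,1]^2:\ \Gamma(x)\le y\le x\}.$$
*The closure is the same if only independent models are allowed.*

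*Proof.* By (5) and Proposition 3, every pair lies in this closed set.

Conversely, let $x\in(0,1]$. Choose $L\ge N$ and $\theta\in[0,1]$ such that $\psi(t)=\mathbf 1\{t>L\}+\theta\,\mathbf 1\{t=L\}$ satisfies $\mathsf E_\alpha\psi(\tau_N)=x$. Then $\mathsf E_\beta\psi(\tau_N)=\Gamma(x)$. By Propositions 3 and 4, the corresponding pairs converge to $(x,\Gamma(x))$.

For $z\in[0,1]$, replace the terminal cost $\psi$ by $z\psi+(1-z)x$ and keep the transitions. This replaces $f$ by $zf+(1-z)x$. We thus obtain the whole segment from $(x,\Gamma(x))$ to $(x,x)$. The origin is attained by zero costs. ∎

## 5 Proof of the Variance Bounds

We first recall the Efron–Stein inequality in the form we need.

**Theorem 2** (Theorem 3.1 of [14]). *Let $Z$ be a bounded function of independent variables $\xi_1,\xi_2,\ldots$. For each $j$, let $Z^{(j)}$ be a bounded function of all these variables except $\xi_j$. Then $\operatorname{Var}Z\le\sum_jE(Z-Z^{(j)})^2$.*

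The reference treats finitely many variables. The countable case follows by conditioning on $\xi_1,\ldots,\xi_r$, applying Jensen's inequality and letting $r\to\infty$.

We apply this theorem by deleting one table at a time. Deletion does not change the law of $Z_\alpha$. This lets us turn a one-sided bound on its effect into a second moment bound.

**Proposition 5.** *For every normalised model and $\alpha\in(0,1)$, there is a number $\kappa\le\frac12\sqrt{N(1-\alpha)}$ such that*
$$\operatorname{Var}Z_\alpha\le\alpha f(\alpha)(1-f(\alpha))+2\alpha\kappa.\tag{8}$$
*If $f$ is differentiable at $\alpha$, then $\kappa=-\alpha(1-\alpha)f'(\alpha)$.*

*Proof.* Write $Z=Z_\alpha$, and let $C$ be the cost of $\sigma_\alpha$. Define
$$\kappa=E\,\mathsf E_\alpha\big[C\,(\alpha\tau_N-N)\big].$$
The variable $\alpha\tau_N-N$ has mean zero and variance $N(1-\alpha)$, and $|C-\frac12|\le\frac12$. The Cauchy–Schwarz inequality gives the bound on $\kappa$.

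Keep the strategy $\sigma_\alpha$ fixed and put $h(\gamma)=E\,\mathsf E_\gamma C$. This is a series in the terms $\gamma^N(1-\gamma)^{t-N}$, with coefficients of polynomial growth in $t$. Termwise differentiation gives $\kappa=-\alpha(1-\alpha)h'(\alpha)$. By (3), $h\ge f$ with equality at $\alpha$. So $h'(\alpha)=f'(\alpha)$ whenever the latter exists.

*The effect of a position on a fixed strategy.* Let
$$G_j=\mathsf E_\alpha C-\mathsf E_\alpha[C\mid\omega_j=0]=\frac{\mathsf E_\alpha[C(\omega_j-\alpha)]}{1-\alpha}.$$
The variables $(\omega_j-\alpha)/\sqrt{\alpha(1-\alpha)}$ are centred and orthonormal. The $\mathsf P_\alpha$-variance of $C$ is at most $Z(1-Z)$, since $C\in[0,1]$ has mean $Z$. Bessel's inequality gives
$$\sum_jG_j^2\le\frac{\alpha}{1-\alpha}Z(1-Z).\tag{9}$$
The variable $C\,\mathbf 1\{\tau_N<j\}$ is determined by $\omega_1,\ldots,\omega_{j-1}$. Hence $(1-\alpha)G_j=\mathsf E_\alpha[C(\omega_j-\alpha)\mathbf 1\{j\le\tau_N\}]$. As $\mathsf E_\alpha\tau_N<\infty$, these terms are absolutely summable. Using $\sum_{j\le\tau_N}\omega_j=N$, we obtain a form of the Margulis–Russo formula:
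$$\sum_jEG_j=-\frac{\kappa}{1-\alpha}.\tag{10}$$

*The effect of a position on the value.* Let $Z^{(j)}$ be computed like $Z$, after deleting the table at position $j$ and closing the gap. It does not depend on that table, and it has the law of $Z$. Relabelling the positions in (3) gives
$$Z^{(j)}=\min_\sigma\mathsf E_\alpha[C_\sigma\mid\omega_j=0].$$
Put $X_j=Z-Z^{(j)}$, so that $EX_j=0$. Using $\sigma_\alpha$ in the last minimum shows that $X_j\ge G_j$. Conditioning on $\omega_j=0$ changes the expected cost of any strategy by at most $\alpha$, so $|X_j|\le\alpha$ and $|G_j|\le\alpha$. Therefore
$$X_j^2=G_j^2+(X_j-G_j)(X_j+G_j)\le G_j^2+2\alpha(X_j-G_j).$$
Take expectations and sum over $j$. Theorem 2, (9) and (10) yield
$$(1-\alpha)\operatorname{Var}Z\le\alpha\,E[Z(1-Z)]+2\alpha\kappa.$$
Since $E[Z(1-Z)]=f(\alpha)(1-f(\alpha))-\operatorname{Var}Z$, this is (8). ∎

The next result shows that the factor $\sqrt N$ is necessary. In the example, the controller insures against a limited number of rare disturbances. The random spacing of those disturbances decides how long the insurance lasts.

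**Proposition 6.** *There is an absolute constant $c>0$ such that, for all $N\ge1$ and $\alpha\in(0,1]$, some normalised model of horizon $N$ has $\operatorname{Var}Z_\alpha\ge c\min\{1,\alpha\sqrt N\}$.*

*Proof.* A single action whose only cost is a fair coin toss at stage zero gives variance $\frac14\sum_kw_k^2\ge\alpha/8$. We may therefore assume that $N$ exceeds a large absolute constant.

*The model.* Let $q=N^{-1/2}$, and let $B$ and $M$ be positive integers. Each table is generated by one disturbance $\zeta$. It equals zero with probability $1-q$, and is otherwise uniform on $\{1,\ldots,M\}$. At stage zero, the controller chooses a set $W\subseteq\{1,\ldots,M\}$ with $|W|\le B$, which is stored in the state. There are no further choices. At each of the $N$ stages, the system enters an absorbing failure state if $\zeta\notin W\cup\{0\}$. The only cost is a terminal cost of one in that state.

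*Its value.* Call a position *marked* if its disturbance is nonzero, and let $\rho_1<\rho_2<\cdots$ be the marked positions. Suppose that at most $B$ marked positions may be covered. Let $Y_B$ be the least possible $\mathsf P_\alpha$-probability that one of $\tau_1,\ldots,\tau_N$ is marked and uncovered. The law of $Y_B$ does not depend on $M$.

If the nonzero disturbances at positions $1,\ldots,T$ are distinct, then (3) gives $|Z_\alpha-Y_B|\le H_\alpha(T)$. For fixed $T$, they are distinct with probability tending to one as $M\to\infty$. Hence $\operatorname{Var}Z_\alpha\to\operatorname{Var}Y_B$, and it suffices to bound the latter.

Suppose the uncovered marked positions are $t_1<t_2<\cdots$. The first kept one is $t_r$ with probability $w_r$. It causes failure exactly when fewer than $N$ of the $t_r-r$ harmless positions before it are kept. The failure probability is thus $\sum_rw_rH_\alpha(t_r-r)$. Now $t_r\le\rho_{B+r}$, with equality for all $r$ when the first $B$ marked positions are covered. That choice is therefore optimal, and
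$$Y_B=\sum_{r\ge1}w_r\,H_\alpha(\rho_{B+r}-r).$$

*From the mean to the variance.* The gaps between marked positions are i.i.d. So $E[Y_B\mid\rho_B]=\Psi(\rho_B)$ for a function $\Psi$ that does not depend on $B$. Put $\mu_B=EY_B$. The negative binomial formula gives
$$\Lambda(t):=\frac{P(\rho_{B+1}=t)}{P(\rho_B=t)}=\frac{(t-B)\,q}{B(1-q)},\qquad t\ge B.$$
The variable $\Lambda(\rho_B)$ has mean one and variance $1/(B(1-q))$. Its covariance with $\Psi(\rho_B)$ is $\mu_{B+1}-\mu_B$. By Cauchy–Schwarz, as in the Chapman–Robbins bound [15],
$$\operatorname{Var}Y_B\ge\operatorname{Var}\Psi(\rho_B)\ge B(1-q)\,(\mu_B-\mu_{B+1})^2.\tag{11}$$

*The choice of $B$.* Let $R$ be the number of marked positions up to $\tau_N$, under the joint law of the tables and $\omega$. Given $\tau_N$, it is $\mathrm{Bin}(\tau_N,q)$. Its mean is $\bar B=\sqrt N/\alpha$, and
$$\operatorname{Var}R=\frac{q(1-q)N}{\alpha}+\frac{q^2N(1-\alpha)}{\alpha^2}\le\nu^2,\qquad\text{where }\nu=\sqrt{\bar B+\alpha^{-2}}.$$
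Failure requires $R>B$. If $R\ge B+d$, then failure occurs unless none of $\rho_{B+1},\ldots,\rho_{B+d}$ is kept. Thus
$$P(R\ge B+d)-(1-\alpha)^d\le\mu_B\le P(R>B).$$

Take $d=\lceil4\nu\rceil\le5\nu$ and $B_*=\lfloor\bar B\rfloor$. We have $\bar B\ge\sqrt N$ and $\nu^2/\bar B^2\le N^{-1/2}+N^{-1}$. So for $N$ above an absolute constant, $B_*-2d\ge\bar B/2$ and $q\le\frac12$. Chebyshev's inequality and $\alpha d\ge4$ give
$$\mu_{B_*+d}\le\tfrac1{16},\qquad\mu_{B_*-2d}\ge\tfrac{15}{16}-e^{-4}.$$
These two values differ by more than $\frac34$. Hence some $B$ with $B_*-2d\le B<B_*+d$ satisfies $\mu_B-\mu_{B+1}\ge1/(4d)$. For this $B$, (11) gives
$$\operatorname{Var}Y_B\ge\frac{\bar B}{1600\,\nu^2}=\frac1{1600}\cdot\frac{\alpha\sqrt N}{1+\alpha\sqrt N}.\qquad∎$$

Together, these propositions give the second main result.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $N\ge1$ and $\alpha\in(0,1]$,*
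$$c\min\{1,\alpha\sqrt N\}\ \le\ \sup\operatorname{Var}Z_\alpha\ \le\ \min\Big\{\frac14,\ \frac\alpha4+\alpha\sqrt{N(1-\alpha)}\Big\},$$
*where the supremum is over normalised models of horizon $N$. Moreover, every normalised model, of any horizon, satisfies*
$$\frac1\alpha\int_\alpha^{2\alpha}\operatorname{Var}Z_\gamma\,d\gamma\le9\alpha\qquad\text{for }0<\alpha\le\tfrac12.$$

*Proof.* The lower bound is Proposition 6. The upper bound follows from Proposition 5 and from $Z_\alpha\in[0,1]$, which also covers $\alpha=1$.

By (5), $f$ is monotone with values in $[0,1]$. It is therefore differentiable almost everywhere, and $\int_0^1|f'|\le1$. For almost every $\gamma\in[\alpha,2\alpha]$, Proposition 5 gives
$$\operatorname{Var}Z_\gamma\le\gamma/4+2\gamma^2|f'(\gamma)|\le\alpha/2+8\alpha^2|f'(\gamma)|.$$
Integrating proves the last claim. ∎

## 6 Application on the Choice of Step-size

We first return to the two readings of the step-size in [1]. With $\lceil10/(m+1)\rceil$, Proposition 1 gives $EV_0^m(i_0)=J^{\rm pr}$ for all $m\ge N+9$. With $1/\lceil(m+1)/10\rceil$, nonnegative costs and zero initialisation, Corollary 1 shows that $EV_0^m(i_0)$ is nondecreasing and at most $J^*$. If $N\le10$, it equals $J^{\rm pr}$ at $m=10$. From then on, the algorithm moves monotonically from the prophet's cost towards the optimal one.

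Theorem 1 also determines how much a change of step-size can matter.

**Corollary 2.** *Consider normalised models of horizon $N$, and let $0<\alpha<\beta\le1$.*

1. *The inequalities $J^{\rm pr}\le f(\alpha)\le1-\alpha^N(1-J^{\rm pr})$ hold and are sharp.*
2. *The supremum of $f(\alpha)-f(\beta)$ is $\max_L\,(H_\alpha(L)-H_\beta(L))$.*
3. *Fix $\alpha$ and $s>0$, and let $\beta=\alpha(1+s/\sqrt N)$. As $N\to\infty$, this supremum tends to $2\Phi\big(s/(2\sqrt{1-\alpha})\big)-1$, where $\Phi$ is the standard normal distribution function.*

*Proof.* For $\beta=1$ we have $\Gamma(x)=(1-\alpha^{-N}(1-x))_+$, which gives part 1. The function $x-\Gamma(x)$ is maximised at a vertex, which gives part 2.

For part 3, apply the central limit theorem to $(\alpha\tau_N-N)/\sqrt{N(1-\alpha)}$. Its distribution function converges uniformly to $\Phi(x)$ under $\mathsf P_\alpha$, and to $\Phi(x+s/\sqrt{1-\alpha})$ under $\mathsf P_\beta$. The stated limit is the largest difference between these two functions. ∎

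For example, when $N=2$, lowering the step-size from $\frac12$ to $\frac14$ moves the mean by at most $57/128$, and this bound is sharp. For long horizons, a relative change of order $N^{-1/2}$ in the step-size can move it by a constant. This sensitivity allows $f$ to take essentially any monotone shape.

**Corollary 3.** *Let $h:[0,1]\to[0,1]$ be continuous and nonincreasing, and let $\epsilon>0$. Some independent normalised model satisfies $|f(\gamma)-h(\gamma)|\le\epsilon$ for all $\gamma\in(0,1]$.*

*Proof.* Choose $k$ so that $\delta_r=h(\frac{r-1}k)-h(\frac rk)\le\epsilon/2$ for $r=1,\ldots,k$. For each $r$, take $\alpha=(r-\frac12)/k$, $\beta=r/k$ and $L=\lfloor2N/(\alpha+\beta)\rfloor$. By the law of large numbers, $(H_\alpha(L),H_\beta(L))\to(1,0)$ as $N\to\infty$. Theorem 1 and (5) then provide an independent normalised model whose mean $f_r$ is at least $1-\epsilon/2$ on $(0,\alpha]$ and at most $\epsilon/2$ on $[\beta,1]$.

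Multiply the costs of model $r$ by $\delta_r$, run the $k$ models in series, and add the constant cost $h(1)$. Consecutive blocks are joined by a deterministic stage that charges the terminal cost of one block and leads to the initial state of the next. The resulting model is normalised.

Neither the state nor the position at the start of a block depends on earlier actions. So the minimum in (3) splits over the blocks, and stationarity gives $f=h(1)+\sum_r\delta_rf_r$. For $\gamma\in(\frac{r-1}k,\frac rk]$, this lies between $h(\frac rk)-\epsilon/2$ and $h(\frac{r-1}k)+\epsilon/2$. It is therefore within $\epsilon$ of $h(\gamma)$. ∎

## 7 Conclusions and Future Work

As its step-size decreases, finite horizon Q-learning moves monotonically in mean from the prophet's cost to the optimal cost. We found the exact region of pairs of values along this path for every horizon. We also showed that the slope of the path controls the stationary variance, whose worst case has order $\min\{1,\alpha\sqrt N\}$.

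Two questions remain open. The lower bound in Theorem 3 uses common random numbers. For independent models, we have shown only that the worst-case variance lies between $\alpha/8$ and the stated upper bound. Also, the extremal models in both main theorems have many actions, and we do not know the prophet region when the number of actions is fixed.
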